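# HÖLDER STABILITY FOR SOLUTION SETS OF QUASIMONOTONE, STRONGLY CONE-QUASICONVEX VECTOR EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the solution map of a parametric weak vector equilibrium problem is nonempty-valued and Hölder continuous in the Pompeiu–Hausdorff distance. We assume that the data are Hölder continuous, that the bifunction is cone-quasimonotone and strongly cone-quasiconvex, that the constraint sets are convex, complete and bounded, and that dual solutions are primal solutions. The last condition holds, for instance, under hemicontinuity. The result contains the main theorem of Anh, Dai, Duy, Linh and Tam (2025), whose hypotheses are shown to force a unique solution. It also covers nonconvex continua of solutions, including solutions that no linear scalarization detects. For strong quasiconvexity of order at least two and Hölder orders at most one, the exponents are optimal. For order two and Lipschitz data, so are the constants.

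**Keywords.** Hölder continuity; KKM lemma; Quasimonotonicity; Strong cone-quasiconvexity; Vector equilibrium problem.

**2020 Mathematics Subject Classification.** 49K40, 90C31, 90C29.

## 1. Introduction

Equilibrium problems [1] give a common formulation of optimization problems, variational inequalities and noncooperative games. Their vector versions do the same for models with several criteria. Existence of solutions under generalized monotonicity is classical; see, e.g., [2]. Quantitative stability is harder in the vector case, because conflicting criteria typically produce a continuum of solutions, and every one of them must be followed when the data change.

Many Hölder estimates rest on strong monotonicity or strong pseudomonotonicity [3, 4, 5]. Vector problems have been treated by linear scalarization [6, 7, 8, 9], by nonlinear scalarization [10], by a vector notion of strong pseudomonotonicity [11], and under assumptions involving the solution sets [12]. Approximate solutions are studied in [13]. A second line of work places the strong assumption on convexity. Strong convexity is used in [14, 15] for scalar problems and in [16, 17] for vector problems, with nonunique solutions allowed in [17]. Tam [18] introduced a strong quasiconvexity for vector maps. With this notion, Anh, Dai, Duy, Linh and Tam [19, Theorem 3.2] proved the Hölder continuity of the weak solution map. They assume monotonicity, convex-likeness, compact constraint sets and solvability of all linearly scalarized problems. Theirs is the result closest to the present one.

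The quasiconvexity of [18, 19] requires one endpoint of a segment to dominate an intermediate point in all criteria at once. We show in Proposition 3.1 that, as a consequence, every problem covered by [19, Theorem 3.2] has exactly one solution, and that it is a strong solution. Even the minimization of $(y^2,(y-1)^2)$ on $[0,1]$ is excluded. It is more natural to ask each criterion to be strongly quasiconvex. The difficulty is that weighted sums then preserve neither quasiconvexity nor quasimonotonicity, and they may miss solutions.

Our Theorem 3.1 treats this case and improves [19, Theorem 3.2] in the following ways.

- Strong quasiconvexity is weakened to its cone version, which is the componentwise one for $\mathbb R^p_+$. Monotonicity is weakened to cone-quasimonotonicity.
- Convex-likeness is removed, and compactness is weakened to completeness and boundedness.
- Solvability becomes a conclusion. We assume that dual solutions are primal solutions, which follows from hemicontinuity and also from the hypotheses of [19].
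- The exponents are retained, and the numerical factors $4(1+2^{-\delta})$ and $4$ are replaced by factors not exceeding $2^{2-\delta}$ and $2^{2-\theta}$. For $\delta=\theta=1$, the factors $6$ and $4$ both become $1$.

The main step is a localization lemma. We add one set to the KKM covering used in existence proofs such as those of [2], and this set forces the resulting solution to lie near a prescribed point. The lemma plays the role that domination properties play in the stability theory of vector optimization [20]. Localized solvability is also the theme of [21], for one-sided Lipschitz inclusions.

Section 2 introduces the problem and the definitions. Section 3 contains the stability theorems, the comparison with [19] and the examples. Section 4 concludes.

## 2. Preliminaries

All spaces are real and normed. We write $\mathbb B(x,r)$ for a closed ball, $[x,y]$ for a segment, and $d(x,D)$ for the distance from $x$ to a set $D$. For nonempty sets $D,E$, let
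$$\operatorname{ex}(D,E):=\sup_{x\in D}d(x,E),\qquad \mathscr H(D,E):=\max\{\operatorname{ex}(D,E),\operatorname{ex}(E,D)\}.$$

### 2.1. Statement of problems

Let $A$ be a convex subset of $X$, and let $\Lambda,M$ be subsets of normed spaces. Let $C\subset Y\neq\{0\}$ be a closed convex pointed cone, and fix $e\in\operatorname{int}C$. In $Y$, the notation $u\le v$ means $v-u\in C$.

The map $K:\Lambda\rightrightarrows A$ has nonempty, convex and **complete** values. This includes compact convex sets and closed convex subsets of a Banach space. The map $f:A\times A\times M\to Y$ satisfies $f(x,x,\mu)=0$. We consider the following problem and its dual.

**(WEP)** Find $x\in K(\lambda)$ such that $f(x,y,\mu)\notin-\operatorname{int}C$ for all $y\in K(\lambda)$.

**(DWEP)** Find $x\in K(\lambda)$ such that $f(y,x,\mu)\notin\operatorname{int}C$ for all $y\in K(\lambda)$.

Their solution sets are $S(\lambda,\mu)$ and $S^d(\lambda,\mu)$. A point $x\in K(\lambda)$ is a *strong solution* if $f(x,y,\mu)\in C$ for all $y\in K(\lambda)$.

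The dual cone $C^*$ has the weak\* compact base $\mathscr B_e^*:=\{\xi\in C^*\mid \xi(e)=1\}$. Put $f_\xi:=\xi\circ f$. For $\xi\in\mathscr B_e^*$, a point $x\in K(\lambda)$ is *$\xi$-efficient* if $f_\xi(x,\cdot,\mu)\ge0$ on $K(\lambda)$. Strong solutions and $\xi$-efficient points belong to $S(\lambda,\mu)$.

Let $\mathscr E$ be the set of extreme points of $\mathscr B_e^*$. The separation and Krein–Milman theorems give
$$v\in C\iff\inf_{\xi\in\mathscr E}\xi(v)\ge0,\qquad v\in\operatorname{int}C\iff\inf_{\xi\in\mathscr E}\xi(v)>0.\tag{2.1}$$
The second equivalence follows from the first, since $v\in\operatorname{int}C$ exactly when $v\ge\varepsilon e$ for some $\varepsilon>0$. For $C=\mathbb R^p_+$ and $e=(1,\dots,1)$, the set $\mathscr E$ consists of the coordinate functionals.

### 2.2. Convexity and related concepts

Let $\Omega\subset X$ be convex and $h,\beta>0$. Write $x_t:=(1-t)x_0+tx_1$. A real function $g$ is *$h.\beta$-strongly quasiconvex* on $\Omega$ if
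$$g(x_t)\le\max\{g(x_0),g(x_1)\}-ht(1-t)\|x_0-x_1\|^\beta$$
for all $x_0,x_1\in\Omega$ and $t\in(0,1)$.

**Definition 2.1.** Let $g:\Omega\to Y$.

(a) (See [18, 19].) The map $g$ is *properly $h.\beta$-strongly quasiconvex* if, for all $x_0,x_1\in\Omega$ and $t\in(0,1)$,
$$g(x_t)+ht(1-t)\|x_0-x_1\|^\beta e\le v\tag{2.2}$$
holds for $v=g(x_0)$ or for $v=g(x_1)$.

(b) The map $g$ is *$h.\beta$-strongly $C$-quasiconvex* if, for all such $x_0,x_1,t$, inequality (2.2) holds for every $v$ with $g(x_0)\le v$ and $g(x_1)\le v$.

The word "properly" is added here to distinguish the two notions. Notion (b) is the strong form of Luc's cone-quasiconvexity [22]. It follows from (a). It also follows from strong $C$-convexity, which is (2.2) with $v=(1-t)g(x_0)+tg(x_1)$.

**Definition 2.2.** A map $g:D\times D\to Y$ is *monotone* if $g(x,y)+g(y,x)\le0$ for all $x,y\in D$. It is *$C$-quasimonotone* if, for all $x,y\in D$ and $v\in Y$,
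$$v\le g(x,y)\ \text{ and }\ v\le g(y,x)\quad\Longrightarrow\quad v\le0.$$

Adding the two inequalities shows that monotone maps are $C$-quasimonotone. For a real function, Definition 2.2 is the usual quasimonotonicity, $\min\{g(x,y),g(y,x)\}\le0$.

### 2.3. Hölder continuity and related concepts

**Definition 2.3.** Let $l,m,n,\theta\ge0$ and $\alpha,\delta,\gamma>0$.

(a) $K$ is *$l.\alpha$-Hölder continuous* on $N\subset\Lambda$ if $\mathscr H(K(\lambda_1),K(\lambda_2))\le l\|\lambda_1-\lambda_2\|^\alpha$ for all $\lambda_1,\lambda_2\in N$.

(b) $g:\Omega\to Y$ is *$m.\delta$-Hölder continuous* on $\Omega$ if $g(y_1)-g(y_2)\le m\|y_1-y_2\|^\delta e$ for all $y_1,y_2\in\Omega$.

(c) $f$ is *$n.\gamma$-Hölder continuous on $U\subset M$, $\theta$-uniformly over $D\subset A$*, if
$$f(x,y,\mu_1)-f(x,y,\mu_2)\le n\|\mu_1-\mu_2\|^\gamma\|x-y\|^\theta e$$
for all $\mu_1,\mu_2\in U$ and all distinct $x,y\in D$.

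These inequalities are required on the whole of the indicated sets, which is how they are used in the proofs of [19].

Our estimates involve the numbers
$$c_s:=\inf_{0<t<1}\frac{t^{s-1}}{1-t}=\begin{cases}(2-s)^{2-s}/(1-s)^{1-s},&0\le s<1,\\ 1,&s=1,\\ 0,&s>1.\end{cases}$$
Taking $t=1/2$ shows that $c_s\le2^{2-s}$.

## 3. Hölder Continuity of the Solution Maps

Fix nonempty sets $N\subset\Lambda$ and $U\subset M$, for example neighborhoods of reference parameters. Put $\Omega:=\operatorname{conv}K(N)$. We use the following assumptions.

- **(A1)** $K$ is $l.\alpha$-Hölder continuous on $N$.
- **(A2)** For $x\in K(N)$ and $\mu\in U$, the map $f(x,\cdot,\mu)$ is $h.\beta$-strongly $C$-quasiconvex and $m.\delta$-Hölder continuous on $\Omega$.
- **(A3)** For $\mu\in U$, the map $f(\cdot,\cdot,\mu)$ is $C$-quasimonotone on $K(N)$.
- **(A4)** $f$ is $n.\gamma$-Hölder continuous on $U$, $\theta$-uniformly over $K(N)$, and $\theta<\beta$.
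- **(A5)** $S^d(\lambda,\mu)\subset S(\lambda,\mu)$ for $(\lambda,\mu)\in N\times U$.

We need five lemmas. The first scalarizes (A2) and (A3). For ordinary cone-quasiconvexity, the characterization by extreme functionals is known from [22, 23]. We include a proof of the form needed here.

**Lemma 3.1.** *A map $g:\Omega\to Y$ is $h.\beta$-strongly $C$-quasiconvex if and only if $\xi\circ g$ is $h.\beta$-strongly quasiconvex for every $\xi\in\mathscr E$. A map $g:D\times D\to Y$ is $C$-quasimonotone if and only if $\xi\circ g$ is quasimonotone for every $\xi\in\mathscr E$.*

*Proof.* Both "if" statements follow from (2.1). For the converses, we show that
$$\inf\{\xi(v)\mid v\ge v_1,\ v\ge v_2\}=\max\{\xi(v_1),\xi(v_2)\}\qquad(\xi\in\mathscr E,\ v_1,v_2\in Y).\tag{3.1}$$
The inequality "$\ge$" is clear, and by translation we may assume $v_2=0$.

Define $p(u):=\inf\{\xi(v)\mid v\ge u,\ v\ge0\}$. This function is sublinear. If $\mathbb B(e,r)\subset C$ with $r>0$, then $0\le p(u)\le\|u\|/r$. By the Hahn–Banach theorem, there is $\zeta\in Y^*$ with $\zeta\le p$ and $\zeta(v_1)=p(v_1)$.

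For $u\in C$, we have $p(-u)=0$ and $p(u)=\xi(u)$. Hence $\zeta$ and $\xi-\zeta$ belong to $C^*$. Since $\xi$ is an extreme point of a base of $C^*$, it follows that $\zeta=\tau\xi$ for some $\tau\in[0,1]$. Thus $p(v_1)=\tau\xi(v_1)\le\max\{\xi(v_1),0\}$, which proves (3.1).

Applying $\xi$ to (2.2) and taking the infimum over $v$ gives the first converse. Changing signs in (3.1) yields
$$\sup\{\xi(v)\mid v\le v_1,\ v\le v_2\}=\min\{\xi(v_1),\xi(v_2)\},$$
which gives the second. □

Since $f(x,x,\mu)=0$, the quasiconvexity in (A2) and assumption (A3) have the following consequences, for $\xi\in\mathscr E$, $\mu\in U$, $x\in K(N)$ and $t\in(0,1)$:
$$y\in\Omega,\ \ f_\xi(x,y,\mu)\le0\ \Longrightarrow\ f_\xi\big(x,x+t(y-x),\mu\big)\le-ht(1-t)\|x-y\|^\beta,\tag{3.2}$$
$$y\in K(N),\ \ f_\xi(y,x,\mu)>0\ \Longrightarrow\ f_\xi(x,y,\mu)\le0.\tag{3.3}$$

Next we give two sufficient conditions for (A5). A map $g$ from a convex set $D$ to $Y$ is *$C$-upper hemicontinuous* if, for all $x,y\in D$ and $\varepsilon>0$, one has $g(x+t(y-x))\le g(x)+\varepsilon e$ for all small $t>0$. Continuity along segments suffices.

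**Lemma 3.2.** *Assume* (A2) *and* (A3)*, and let $(\lambda,\mu)\in N\times U$. Then $S^d(\lambda,\mu)$ is closed and contains $S(\lambda,\mu)$. The two sets coincide in each of the following cases:*

(a) *$f(\cdot,y,\mu)$ is $C$-upper hemicontinuous on $K(\lambda)$ for every $y\in K(\lambda)$;*

(b) *a strong solution $\bar x$ exists, in which case both sets equal $\{\bar x\}$.*

*Proof.* We omit the parameters. If $f(y,x)\in\operatorname{int}C$, the Hölder condition in (A2) gives $f(y,x')\in\operatorname{int}C$ for all $x'\in K$ near $x$. Hence $S^d$ is closed.

If $x\in K\setminus S^d$, then $f(y,x)\in\operatorname{int}C$ for some $y\in K$, necessarily distinct from $x$. By (3.3), (3.2) and (2.1), $f(x,\frac{x+y}2)\in-\operatorname{int}C$. Thus $x\notin S$.

(a) Let $x\in K\setminus S$, and choose $y\in K$ with $f(x,y)\in-\operatorname{int}C$. For some $t\in(0,1)$, the point $z=x+t(y-x)$ satisfies $f(z,y)\in-\operatorname{int}C$. Put $\kappa:=ht(1-t)\|x-y\|^\beta>0$. For every $\xi\in\mathscr E$,
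$$0=f_\xi(z,z)\le\max\{f_\xi(z,x),f_\xi(z,y)\}-\kappa.$$
Since $f_\xi(z,y)<0$, this forces $f_\xi(z,x)\ge\kappa$. Hence $f(z,x)\in\operatorname{int}C$ and $x\notin S^d$.

(b) For $y\in K\setminus\{\bar x\}$ and $\xi\in\mathscr E$, we have $f_\xi(\bar x,y)\ge0$, and therefore
$$0\le f_\xi\big(\bar x,\tfrac{\bar x+y}2\big)\le f_\xi(\bar x,y)-\tfrac h4\|\bar x-y\|^\beta.$$
So $f(\bar x,y)\in\operatorname{int}C$ and $y\notin S^d$. Thus $S^d\subset\{\bar x\}\subset S$. □

The next lemma replaces compactness. Its proof is the familiar Cauchy argument for minimizing sequences of uniformly convex functions.

**Lemma 3.3.** *Assume* (A2)*, and let $\lambda\in N$ with $K(\lambda)$ bounded. Every family of closed convex subsets of $K(\lambda)$ with the finite intersection property has a common point.*

*Proof.* Fix $a\in K(\lambda)$, $\mu\in U$ and $\xi\in\mathscr E$. The function $g:=f_\xi(a,\cdot,\mu)$ is bounded, continuous and strongly quasiconvex on $K(\lambda)$. Let $\mathcal F$ consist of the finite intersections of members of the family, and put
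$$b:=\sup_{F\in\mathcal F}\inf_Fg\in\mathbb R.$$
The sets $F_\varepsilon:=\{x\in F\mid g(x)\le b+\varepsilon\}$, with $F\in\mathcal F$ and $\varepsilon>0$, are nonempty and closed, and they form a filter base.

Given $\varepsilon>0$, choose $F$ with $\inf_Fg\ge b-\varepsilon$. For $x,y\in F_\varepsilon$,
$$b-\varepsilon\le g\big(\tfrac{x+y}2\big)\le b+\varepsilon-\tfrac h4\|x-y\|^\beta.$$
Hence $\operatorname{diam}F_\varepsilon\le(8\varepsilon/h)^{1/\beta}$. The filter base is therefore Cauchy. It converges in the complete set $K(\lambda)$, and its limit lies in every $F\in\mathcal F$. □

**Lemma 3.4.** *Assume* (A2)*, and let $(\lambda,\mu)\in N\times U$ with $K(\lambda)$ bounded. For each $x\in S(\lambda,\mu)$ and $\varepsilon>0$, there is a nonempty finite set $J\subset\mathscr E$ such that*
$$\max_{\xi\in J}f_\xi(x,y,\mu)>-\varepsilon\qquad\text{for all }y\in K(\lambda).$$

*Proof.* The sets $\{y\in K(\lambda)\mid f_\xi(x,y,\mu)\le-\varepsilon\}$, $\xi\in\mathscr E$, are closed and convex. By (2.1), a common point $y$ would satisfy $f(x,y,\mu)\in-\operatorname{int}C$, which is impossible. By Lemma 3.3, finitely many of these sets already have empty intersection. □

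We now come to the localization lemma.

**Lemma 3.5.** *Assume* (A2) *and* (A3)*, and let $(\lambda,\mu)\in N\times U$ with $K(\lambda)$ bounded. For $a\in K(\lambda)$ and a nonempty finite set $J\subset\mathscr E$, put*
$$Q_J(a,\lambda,\mu):=\{w\in K(\lambda)\mid f_\xi(w,z,\mu)\ge0\ \text{ for all }z\in[w,a]\text{ and all }\xi\in J\}.$$
*Every closed convex set $D\subset X$ containing $Q_J(a,\lambda,\mu)$ meets $S^d(\lambda,\mu)$.*

*Proof.* We omit the parameters. For $y\in K$, define
$$G_\xi(y):=\{x\in K\mid f_\xi(y,x)\le0\},\qquad G(y):=\bigcup_{\xi\in J}G_\xi(y).$$
Each $G_\xi(y)$ is closed and convex. By (2.1), $\bigcap_{y\in K}G(y)\subset S^d$.

We first show that $D\cap G(y_1)\cap\dots\cap G(y_k)\ne\emptyset$ for any $y_1,\dots,y_k\in K$. Put $y_0:=a$, and let $\pi(\tau):=\sum_{i=0}^k\tau_iy_i$ for $\tau$ in the standard $k$-simplex. Consider the closed sets
$$F_0:=\pi^{-1}(D),\qquad F_i:=\pi^{-1}(G(y_i))\quad(1\le i\le k).$$
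By the Knaster–Kuratowski–Mazurkiewicz (KKM) lemma, they have a common point provided that each $\tau$ belongs to some $F_i$ with $\tau_i>0$.

Suppose this fails at $\tau$. Put $x:=\pi(\tau)$ and $I:=\{i\mid\tau_i>0\}$.

- If $0\in I$, then $x\notin D$, so $x\notin Q_J(a,\lambda,\mu)$. Hence there are $\xi_0\in J$ and $s_0\in(0,1]$ with $f_{\xi_0}(x,x+s_0(y_0-x))<0$. If $0\notin I$, choose any $\xi_0\in J$.
- If $i\in I\setminus\{0\}$, then $x\notin G(y_i)$, so $f_{\xi_0}(y_i,x)>0$ and $y_i\neq x$. By (3.3) and (3.2), $f_{\xi_0}(x,x+s_i(y_i-x))<0$ with $s_i:=1/2$.

Thus the points $z_i:=x+s_i(y_i-x)$, $i\in I$, all satisfy $f_{\xi_0}(x,z_i)<0$. Moreover,
$$\sum_{i\in I}\frac{\tau_i}{s_i}(z_i-x)=\sum_{i\in I}\tau_i(y_i-x)=0,$$
so $x\in\operatorname{conv}\{z_i\mid i\in I\}$. Quasiconvexity of $f_{\xi_0}(x,\cdot)$ now gives $f_{\xi_0}(x,x)<0$, a contradiction.

Consequently, $D\cap K$ and the sets $G(y)$, $y\in K$, have the finite intersection property. They therefore belong to a common ultrafilter on $K$. Since $J$ is finite, for each $y$ there is $\xi_y\in J$ such that $G_{\xi_y}(y)$ belongs to this ultrafilter. The closed convex sets $D\cap K$ and $G_{\xi_y}(y)$, $y\in K$, then have the finite intersection property. By Lemma 3.3 they have a common point, and this point lies in $D\cap S^d$. □

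**Theorem 3.1.** *Assume* (A1)–(A5)*, and let $K(\lambda)$ be bounded for each $\lambda\in N$. Then $S$ has nonempty closed values on $N\times U$, and for all $(\lambda_1,\mu_1),(\lambda_2,\mu_2)\in N\times U$,*
$$\mathscr H\big(S(\lambda_1,\mu_1),S(\lambda_2,\mu_2)\big)\le\left(\frac{c_\delta\,ml^\delta}{h}\right)^{\frac1\beta}\|\lambda_1-\lambda_2\|^{\frac{\alpha\delta}\beta}+\left(\frac{c_\theta\,n}{h}\right)^{\frac1{\beta-\theta}}\|\mu_1-\mu_2\|^{\frac\gamma{\beta-\theta}}.\tag{3.4}$$
*In particular, if $\theta>1$, then $S(\lambda,\mu)$ does not depend on $\mu\in U$.*

*Proof.* By Lemma 3.2 and (A5), $S=S^d$ on $N\times U$, and the values are closed. They are nonempty by Lemma 3.5 with $D=X$. We prove (3.4) in three steps.

**Step 1: perturbation of the constraints.** Fix $\mu\in U$, which we omit from the arguments of $f$, and let $x\in S(\lambda_1,\mu)$. Take $t\in(0,1)$, $\varepsilon>0$ and $\eta>l\|\lambda_1-\lambda_2\|^\alpha$. Let $J$ be given by Lemma 3.4 for $x$ and $\varepsilon$ at $(\lambda_1,\mu)$. By (A1), there is $a\in K(\lambda_2)$ with $\|a-x\|\le\eta$.

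We claim that every $w\in Q_J(a,\lambda_2,\mu)$ satisfies
$$ht(1-t)\|w-x\|^\beta\le m(t\eta)^\delta+\varepsilon.\tag{3.5}$$
As in [19], we compare a convex combination with a nearby feasible one.

*Case 1: $f_\xi(w,x)\le0$ for some $\xi\in J$.* The definition of $Q_J$, the Hölder condition in (A2), and (3.2) give
$$\begin{aligned}0\le f_\xi\big(w,w+t(a-w)\big)&\le f_\xi\big(w,w+t(x-w)\big)+m(t\eta)^\delta\\&\le-ht(1-t)\|w-x\|^\beta+m(t\eta)^\delta.\end{aligned}$$

*Case 2: $f_\xi(w,x)>0$ for all $\xi\in J$.* By (3.3), $f_\xi(x,w)\le0$ for all $\xi\in J$. Choose $w'\in K(\lambda_1)$ with $\|w'-w\|\le\eta$. Since $x+t(w'-x)\in K(\lambda_1)$, the choice of $J$, (A2) and (3.2) give
$$\begin{aligned}-\varepsilon<\max_{\xi\in J}f_\xi\big(x,x+t(w'-x)\big)&\le\max_{\xi\in J}f_\xi\big(x,x+t(w-x)\big)+m(t\eta)^\delta\\&\le-ht(1-t)\|w-x\|^\beta+m(t\eta)^\delta.\end{aligned}$$

This proves (3.5). The points of $X$ satisfying (3.5) form a closed ball centered at $x$. By Lemma 3.5, this ball meets $S^d(\lambda_2,\mu)=S(\lambda_2,\mu)$. Hence
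$$d\big(x,S(\lambda_2,\mu)\big)^\beta\le\frac{m(t\eta)^\delta+\varepsilon}{ht(1-t)}.$$
Let $\varepsilon\downarrow0$ and $\eta\downarrow l\|\lambda_1-\lambda_2\|^\alpha$, and then take the infimum over $t$. Since $x$ was arbitrary and $\lambda_1,\lambda_2$ can be interchanged,
$$\mathscr H\big(S(\lambda_1,\mu),S(\lambda_2,\mu)\big)\le\left(\frac{c_\delta ml^\delta}h\right)^{\frac1\beta}\|\lambda_1-\lambda_2\|^{\frac{\alpha\delta}\beta}.\tag{3.6}$$

**Step 2: perturbation of the bifunction.** Fix $\lambda\in N$ and $x\in S(\lambda,\mu_1)$. Put $\nu:=n\|\mu_1-\mu_2\|^\gamma$, and take $R>(c_\theta\nu/h)^{1/(\beta-\theta)}$. By the definition of $c_\theta$, there is $t\in(0,1)$ such that
$$\kappa:=ht(1-t)R^{\beta-\theta}-\nu t^\theta>0.$$
Let $J$ be given by Lemma 3.4 for $x$ and $\varepsilon:=\kappa R^\theta$ at $(\lambda,\mu_1)$. We claim that $Q_J(x,\lambda,\mu_2)\subset\mathbb B(x,R)$.

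Suppose that $w\in Q_J(x,\lambda,\mu_2)$ and $r:=\|w-x\|>R$. Let $\xi\in J$. If $f_\xi(w,x,\mu_2)\le0$, then (3.2) makes $f_\xi(w,\cdot,\mu_2)$ negative at the midpoint of $[w,x]$, contrary to the definition of $Q_J$. Hence $f_\xi(w,x,\mu_2)>0$, and (3.3) yields $f_\xi(x,w,\mu_2)\le0$.

Put $z:=x+t(w-x)\in K(\lambda)\setminus\{x\}$. By (A4) and (3.2),
$$\begin{aligned}f_\xi(x,z,\mu_1)&\le f_\xi(x,z,\mu_2)+\nu(tr)^\theta\\&\le-r^\theta\big(ht(1-t)r^{\beta-\theta}-\nu t^\theta\big)\le-\kappa R^\theta=-\varepsilon.\end{aligned}$$
This holds for all $\xi\in J$, which contradicts the choice of $J$. The claim follows.

By Lemma 3.5, $\mathbb B(x,R)$ meets $S(\lambda,\mu_2)$. Letting $R$ decrease to its lower bound and interchanging $\mu_1,\mu_2$, we obtain
$$\mathscr H\big(S(\lambda,\mu_1),S(\lambda,\mu_2)\big)\le\left(\frac{c_\theta n}h\right)^{\frac1{\beta-\theta}}\|\mu_1-\mu_2\|^{\frac\gamma{\beta-\theta}}.\tag{3.7}$$

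**Step 3: conclusion.** Combine (3.6) and (3.7) by the triangle inequality through $S(\lambda_2,\mu_1)$ to get (3.4). If $\theta>1$, then $c_\theta=0$, and the two closed sets in (3.7) coincide. □

For $\beta>1$ and hemicontinuous $f$, boundedness can be removed as well. The Hölder conditions on $f$ are then needed only on balls.

**Theorem 3.2.** *Let $N$ be a neighborhood of $\lambda_0$ in $\Lambda$, with the sets $K(\lambda)$ possibly unbounded. Assume* (A1)*,* (A3) *and the following:*

(i) *the strong $C$-quasiconvexity in* (A2) *holds with $\beta>1$;*

(ii) *for every closed ball $B$, the Hölder conditions in* (A2) *and* (A4) *hold with $K(N)\cap B$ and $\Omega\cap B$ in place of $K(N)$ and $\Omega$, with constants $m_B,n_B$ and fixed exponents $\delta,\gamma$ and $\theta<\beta$;*

(iii) *condition* (a) *of Lemma 3.2 holds for all $(\lambda,\mu)\in N\times U$.*

*Then there are a neighborhood $N'$ of $\lambda_0$ and a ball $B$ such that, on $N'\times U$, the map $S$ has nonempty values and satisfies* (3.4) *with $(3l,m_B,n_B)$ in place of $(l,m,n)$.*

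*Proof.* Choose $N'\subset N$ so that $l\|\lambda_1-\lambda_2\|^\alpha<1$ for $\lambda_1,\lambda_2\in N'$. Fix $a\in K(\lambda_0)$, and choose $a_\lambda\in K(\lambda)\cap\mathbb B(a,1)$ for each $\lambda\in N'$. Put $m_0:=m_{\mathbb B(a,2)}$, and take $r\ge2$ with $hr^{\beta-1}>2m_0$. Set
$$R:=r+2,\qquad B:=\mathbb B(a,R),\qquad \widetilde K(\lambda):=K(\lambda)\cap B.$$
Let $\widetilde S$ be the solution map for the constraint map $\widetilde K$.

We first show that $S=\widetilde S$ on $N'\times U$. Let $x\in K(\lambda)$ with $\rho:=\|x-a_\lambda\|\ge r$. If $f_\xi(a_\lambda,x,\mu)\le0$ for some $\xi\in\mathscr E$, then (3.2) with $t=1/\rho$ gives
$$-m_0\le f_\xi\big(a_\lambda,a_\lambda+(x-a_\lambda)/\rho,\mu\big)\le-\tfrac h2r^{\beta-1},$$
a contradiction. Hence (3.3), (3.2) and (2.1) yield $f(x,\frac{x+a_\lambda}2,\mu)\in-\operatorname{int}C$. This midpoint lies in $\widetilde K(\lambda)$ whenever $x$ does. Therefore both $S(\lambda,\mu)$ and $\widetilde S(\lambda,\mu)$ lie in $\mathbb B(a,R-1)$. In particular, $S(\lambda,\mu)\subset\widetilde S(\lambda,\mu)$.

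Conversely, suppose that $x\in\widetilde S(\lambda,\mu)$ and $f(x,y,\mu)\in-\operatorname{int}C$ for some $y\in K(\lambda)$. By (3.2) and (2.1), $f(x,x+t(y-x),\mu)\in-\operatorname{int}C$ for all $t\in(0,1)$. For small $t$, the point $x+t(y-x)$ belongs to $\widetilde K(\lambda)$, a contradiction. Thus $S=\widetilde S$.

Next we show that $\widetilde K$ is $3l.\alpha$-Hölder continuous on $N'$. Let $x\in\widetilde K(\lambda_1)$ and $\eta>l\|\lambda_1-\lambda_2\|^\alpha$. Choose $x'\in K(\lambda_2)$ with $\|x-x'\|\le\eta$, and put
$$\tau:=\frac{\eta}{R+\eta-1},\qquad x'':=(1-\tau)x'+\tau a_{\lambda_2}.$$
Then $\|x''-a\|\le(1-\tau)(R+\eta)+\tau=R$, so $x''\in\widetilde K(\lambda_2)$. Also, $\|x''-x\|\le\eta+\tau(R+\eta+1)\le3\eta$, as required.

By Lemma 3.2(a), the problem with constraint map $\widetilde K$ satisfies (A5). Theorem 3.1 applies to it and gives the result. □

We now compare Theorem 3.1 with [19]. Theorem 3.2 of that paper assumes compact values of $K$, conditions (A1) and (A4), condition (A2) with *proper* strong quasiconvexity, convex-likeness, monotonicity, and the existence of $\xi$-efficient points for every $\xi\in\mathscr B_e^*$ near the reference parameter. It concludes (3.4) locally, with $4(1+2^{-\delta})$ and $4$ in place of $c_\delta$ and $c_\theta$.

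**Proposition 3.1.** *Under the hypotheses of* [19, Theorem 3.2]*, all assumptions of Theorem 3.1 hold near the reference parameter. Moreover, $S(\lambda,\mu)$ consists there of a single point, which is a strong solution.*

*Proof.* Compact sets are complete and bounded, and (A1)–(A4) follow from the implications noted in Section 2.2. Shrink $N$ and $U$ so that $\xi$-efficient points exist on $N\times U$ for one fixed $\xi$. Then each $S(\lambda,\mu)$ contains a point $\bar x$.

Let $y\in K(\lambda)\setminus\{\bar x\}$, $t\in(0,1)$ and $z_t:=\bar x+t(y-\bar x)$. Apply Definition 2.1(a) to $f(\bar x,\cdot,\mu)$. The alternative $v=f(\bar x,\bar x,\mu)=0$ would give $f(\bar x,z_t,\mu)\in-\operatorname{int}C$, which is impossible. Hence
$$f(\bar x,y,\mu)\ge f(\bar x,z_t,\mu)\ge-mt^\delta\|y-\bar x\|^\delta e.$$
Letting $t\downarrow0$ shows that $\bar x$ is a strong solution. Lemma 3.2(b) gives (A5) and uniqueness. □

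**Remark 3.1.** Since $c_\delta\le2^{2-\delta}<4(1+2^{-\delta})$ and $c_\theta\le2^{2-\theta}\le4$, Theorem 3.1 contains [19, Theorem 3.2]. It also covers efficient solutions. Indeed, by (3.2), a point $x\in S(\lambda,\mu)$ admits no $y\in K(\lambda)\setminus\{x\}$ with $f(x,y,\mu)\in-C$, so weak and efficient solutions coincide.

For the componentwise order, Lemmas 3.1 and 3.2(a) turn Theorem 3.1 into the following statement.

**Corollary 3.1.** *Let $C=\mathbb R^p_+$, $e=(1,\dots,1)$ and $f=(f_1,\dots,f_p)$. Suppose that $K$ has bounded values and satisfies* (A1)*. Suppose that each real bifunction $f_j$ satisfies* (A2)–(A4) *with common constants and is upper semicontinuous along segments in its first argument. Then $S$ has nonempty values on $N\times U$ and satisfies* (3.4)*.*

The first example shows that the theorem applies where a representation of $S$ by linear scalarization fails.

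**Example 3.1.** Identify the Euclidean plane with $\mathbb C$. Let $A=\mathbb B(0,2)$, $\Lambda=[0,2]$, $M=[-\frac12,\frac12]$, $K(\lambda)=\mathbb B(0,\lambda)$ and $C=\mathbb R^2_+$. Define $b(x,\mu):=1+i\mu x$ and $f=(f_+,f_-)$ by
$$f_\pm(x,y,\mu):=\log\frac{1+4|y\mp b(x,\mu)|^2}{1+4|x\mp b(x,\mu)|^2}.$$
The map $f$ is smooth and vanishes for $y=x$, so the Hölder conditions hold with $\alpha=\delta=\gamma=\theta=1$.

The function $|\cdot\mp b|^2$ is strongly convex with $h=1$, $\beta=2$, and takes values in $[0,16]$. On that interval, $s\mapsto\log(1+4s)$ has derivative at least $4/65$. Hence (A2) holds with $h=4/65$ and $\beta=2$.

The sign of $f_\pm(x,y,\mu)$ is that of $|y|^2-|x|^2\mp2\langle b(x,\mu),y-x\rangle$. This expression is antisymmetric in $(x,y)$, so (A3) holds. Thus Corollary 3.1 applies.

A point $x$ is a solution exactly when it is a weak Pareto minimizer of the two convex functions $|\cdot\mp b(x,\mu)|^2$ on $K(\lambda)$. Equivalently, $x=P_{K(\lambda)}(s\,b(x,\mu))$ for some $s\in[-1,1]$, where $P$ is the metric projection. The right-hand side is a contraction in $x$. Therefore, for $\lambda\ge1$,
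$$S(\lambda,\mu)=\left\{\frac{s}{1-i\mu s}\ \middle|\ -1\le s\le1\right\}.$$
For $\mu\ne0$, this is a circular arc. The solution $0$ is not $\xi$-efficient for any $\xi\in\mathscr B_e^*$, because
$$f(0,1,\mu)+f(0,-1,\mu)=\log\tfrac{17}{25}\,(1,1)\in-\operatorname{int}C.$$
In particular, convex-likeness fails, by [19, Lemma 3.4]. Monotonicity also fails for $\mu\neq0$, since
$$f_+(0,-1,\mu)+f_+(-1,0,\mu)=\log\frac{17(5+4\mu^2)}{5(17+4\mu^2)}>0.$$

In the next two examples, $Y=\mathbb R$, $C=\mathbb R_+$, $e=1$ and $f(x,y,\mu)=g(y,\mu)-g(x,\mu)$ with $g(\cdot,\mu)$ continuous. Thus (A3) and (A5) hold automatically.

**Example 3.2 (the exponents are optimal).** Let $\beta\ge2$, $\alpha,\delta,\gamma\in(0,1]$ and $\theta\in[0,1]$. Equip $\mathbb R^3$ with the $\ell^\beta$ norm, and let $A=[0,1]^3$ and $\Lambda=M=[0,1]$. With $\tau:=\lambda^\alpha$ and $s:=\mu^{\gamma/(\beta-\theta)}$, define
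$$K(\lambda):=\{(u,v,w)\in A\mid v\le\min\{\tau,\tau^{1-\delta/\beta}u\}\},$$
$$g\big((u,v,w),\mu\big):=u^\beta+v^\beta+w^\beta-v^\delta-\psi_s(w).$$
Here $\chi(r):=r/(1+r)$, $\psi_s(w):=s^\beta\chi(w/s)$ for $s>0$, and $\psi_0:=0$.

The function $\tau\mapsto\min\{\tau,\tau^{1-\delta/\beta}u\}$ is $1$-Lipschitz, so (A1) holds with $l=1$. The sum $u^\beta+v^\beta+w^\beta$ is strongly convex of order $\beta$, the other terms of $g$ are convex, and $0\le\psi_s'\le1$. This gives (A2).

For (A4), note that $\partial_s\psi_s(w)=s^{\beta-1}\omega(w/s)$, where $\omega(r):=\beta\chi(r)-r\chi'(r)$ is bounded and Lipschitz on $\mathbb R_+$. Thus, for a constant $L$ and all $w\ne w'$,
$$|\partial_s\psi_s(w)-\partial_s\psi_s(w')|\le Ls^{\beta-\theta-1}|w-w'|^\theta.$$
Integration in $s$ gives (A4) with $n=L/(\beta-\theta)$.

We have $S(0,0)=\{0\}$. Let $(\bar u,\bar v,\bar w)$ be the unique solution at $(\lambda,\mu)$. At the feasible pair $(u,v)=(\tau^{\delta/\beta}/4,\tau/4)$, one has $u^\beta+v^\beta-v^\delta\le-\tau^\delta/8$. Hence $\bar v\ge8^{-1/\delta}\tau$, and the constraint gives
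$$\bar u\ge8^{-1/\delta}\lambda^{\alpha\delta/\beta}.$$
Moreover, $\bar w=r_0\,\mu^{\gamma/(\beta-\theta)}$, where $r_0\in(0,1)$ minimizes $r^\beta-\chi(r)$ on $\mathbb R_+$. So neither exponent in (3.4) can be increased.

**Example 3.3 (the constants are optimal for Lipschitz data and $\beta=2$).** For $\beta=2$ and $\alpha=\delta=\gamma=\theta=1$, the right-hand side of (3.4) is
$$\sqrt{\frac{ml}h}\,\|\lambda_1-\lambda_2\|^{1/2}+\frac nh\,\|\mu_1-\mu_2\|.$$
Neither term can be multiplied by a universal factor smaller than $1$.

(a) Take unit vectors $x_0,x_1$ in the Euclidean plane with $\langle x_0,x_1\rangle=1-\eta$, where $0<\eta<1$. Let $g(y)=\|y\|^2$ and
$$K_0:=[x_0,x_1+\eta x_0],\qquad K_1:=[x_1,x_0+\eta x_1],\qquad K(\lambda):=(1-\lambda)K_0+\lambda K_1$$
for $\lambda\in[0,1]$. The assumptions hold with $l=\eta$, $h=1$ and $m=2(1+\eta)$. The segment $K_j$ is tangent to the unit circle at $x_j$, so $S(j)=\{x_j\}$ for $j=0,1$. The distance between these solutions is $\sqrt{2\eta}$, and the bound is $\sqrt{2\eta(1+\eta)}$. Their ratio tends to $1$ as $\eta\downarrow0$.

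(b) Let $K\equiv[0,1]$, $M=\{0,1\}$ and $g(y,\mu)=(y-\mu)^2$. For $0\le a<z<b\le1$, we have $b^2-z^2\ge2(z-a)(b-z)$. By this inequality and its reflection, (A2) holds with $h=2$. Condition (A4) holds with $n=2$. The solution at $\mu$ is $\mu$ itself, so (3.4) is an equality with $l=0$.

**Example 3.4 (neither (A3) nor (A5) can be omitted).**

(a) Let $K\equiv[0,1]$, $M=[0,1]$ and $f(x,y,\mu)=(y-x)^2+\mu(y-x)$. The solution set is $[0,1]$ for $\mu=0$ and $\{0\}$ for $\mu>0$, so it is discontinuous. The dual solution set is contained in $\{0\}$, since $f(0,x,\mu)>0$ for $x>0$. Thus all assumptions except (A3) hold.

(b) Let $C=\mathbb R^2_+$ and $K(\lambda)=[0,1]\times[\lambda,1]$ for $\lambda\in[-1,1]$. Put $\sigma(r)=1$ for $r\ge0$ and $\sigma(r)=-1$ for $r<0$. With the Euclidean norm, define
$$f_1(x,y):=\|y\|^2-\|x\|^2,\qquad f_2(x,y):=f_1(x,y)-2(y_1-x_1)+\sigma(x_2)(y_2-x_2).$$
Both components are monotone, and they are strongly convex and Lipschitz in $y$. Hence (A1)–(A4) hold. By convexity, $x$ is a solution exactly when $x=P_{K(\lambda)}\big(s,-s\sigma(x_2)/2\big)$ for some $s\in[0,1]$. Therefore
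$$S(\lambda)=\begin{cases}[0,1]\times\{\lambda\},&\lambda\ge0,\\ \{(0,0)\},&\lambda<0.\end{cases}$$
This map is not lower semicontinuous at $0$. So (A5) cannot even be replaced by nonemptiness of the solution sets.

## 4. Concluding Remarks

Under (A1)–(A5), with convex, complete and bounded constraint sets, the whole weak solution set of a vector equilibrium problem is Hölder stable. The exponents are those that [19] obtains in a setting where the solution is necessarily unique. The proof uses linear functionals only to express the hypotheses and to reduce to finitely many criteria. Solutions are located by Lemma 3.5, so they need not solve any weighted problem.

Optimality of the exponents has been proved for $\beta\ge2$, $\alpha,\delta,\gamma\in(0,1]$ and $\theta\in[0,1]$. Optimality of the constants has been proved for $\beta=2$ and $\alpha=\delta=\gamma=\theta=1$. We do not claim that the constants are best possible in the other cases.

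## References

[1] E. Blum, W. Oettli, From optimization and variational inequalities to equilibrium problems, Math. Student 63 (1994), 123-145.

[2] M. Bianchi, N. Hadjisavvas, S. Schaible, Vector equilibrium problems with generalized monotone bifunctions, J. Optim. Theory Appl. 92 (1997), 527-542.

[3] N. D. Yen, Hölder continuity of solutions to a parametric variational inequality, Appl. Math. Optim. 31 (1995), 245-255.

[4] M. Bianchi, R. Pini, A note on stability for parametric equilibrium problems, Oper. Res. Lett. 31 (2003), 445-450.

[5] L. Q. Anh, P. Q. Khanh, Uniqueness and Hölder continuity of the solution to multivalued equilibrium problems in metric spaces, J. Glob. Optim. 37 (2007), 449-465.

[6] G. M. Lee, D. S. Kim, B. S. Lee, N. D. Yen, Vector variational inequality as a tool for studying vector optimization problems, Nonlinear Anal. 34 (1998), 745-765.

[7] S. J. Li, X. B. Li, Hölder continuity of solutions to parametric weak generalized Ky Fan inequality, J. Optim. Theory Appl. 149 (2011), 540-553.

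[8] X.-F. Hu, A note on Hölder continuity of solution set for parametric vector quasiequilibrium problems, Abstr. Appl. Anal. 2011 (2011), 367476.

[9] Z. Y. Peng, Hölder continuity of solutions to parametric generalized vector quasiequilibrium problems, Abstr. Appl. Anal. 2012 (2012), 236413.

[10] C. R. Chen, L. L. Li, M. H. Li, Hölder continuity results for nonconvex parametric generalized vector quasiequilibrium problems via nonlinear scalarizing functions, Optimization 65 (2016), 35-51.

[11] E. M. Bednarczuk, Strong pseudomonotonicity, sharp efficiency and stability for parametric vector equilibria, ESAIM Proc. 17 (2007), 9-18.

[12] S. J. Li, X. B. Li, L. N. Wang, K. L. Teo, The Hölder continuity of solutions to generalized vector equilibrium problems, Eur. J. Oper. Res. 199 (2009), 334-338.

[13] L. Q. Anh, K. T. Nguyen, T. N. Tam, On Hölder continuity of approximate solution maps to vector equilibrium problems, Turkish J. Math. 41 (2017), 1591-1607.

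[14] X. B. Li, X. J. Long, J. Zeng, Hölder continuity of the solution set of the Ky Fan inequality, J. Optim. Theory Appl. 158 (2013), 397-409.

[15] L. Q. Anh, P. Q. Khanh, T. N. Tam, On Hölder continuity of solution maps of parametric primal and dual Ky Fan inequalities, TOP 23 (2015), 151-167.

[16] L. Q. Anh, P. T. Duoc, T. N. Tam, On Hölder continuity of solution maps to parametric vector primal and dual equilibrium problems, Optimization 67 (2018), 1169-1182.

[17] Article on primal and dual parametric vector Ky Fan inequalities in metric linear spaces, Linear Nonlinear Anal. 4 (2018), 73-92 (cited from its abstract).

[18] T. N. Tam, On Hölder continuity of solution maps to parametric vector Ky Fan inequalities, TOP 30 (2022), 77-94.

[19] L. Q. Anh, L. X. Dai, T. Q. Duy, H. M. Linh, T. N. Tam, Hölder stability for solutions to vector equilibrium problems via scalarization, Appl. Set-Valued Anal. Optim. 7 (2025), 271-284.

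[20] E. M. Bednarczuk, Stability analysis for parametric vector optimization problems, Dissertationes Math. 442 (2007).

[21] W.-J. Beyn, J. Rieger, A numerical method for the solution of relaxed one-sided Lipschitz algebraic inclusions, arXiv:1308.3639.

[22] D. T. Luc, Theory of Vector Optimization, Springer, 1989.

[23] J. Benoist, J. M. Borwein, N. Popovici, A characterization of quasiconvex vector-valued functions, Proc. Amer. Math. Soc. 131 (2003), 1109-1113.
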